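\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\hD}{\widehat{\mathbf{D}}}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\operatorname{tr}}

\title{The Limiting Optimal Value of a Regularized Singular SDP:\\
Exact Characterization, Leading Program and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular primal-dual pair of semidefinite programs becomes strongly feasible
after small positive definite shifts of both sides. Tsuchiya, Louren\c{c}o,
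Muramatsu and Okuno proved that, if the shifts tend to zero in a fixed ratio
$\beta$, the optimal value has a limit $\tv(\beta)$ which decreases from the
primal to the dual optimal value. We determine exactly which functions $\tv$
occur. Those that are finite on $(0,\infty)$ are the nonincreasing
semialgebraic functions that are convex in $\beta$ and concave in $1/\beta$,
with arbitrary jumps at the two ends. We then show that the limit, or the
leading coefficient in case of divergence, is the optimal value of a strongly
feasible program of the same size. One parametric program serves for all ratios
and all shift matrices. For matrices of order $n$ and shifts of size $t$, we
deduce that convergence to a finite limiting function has rate
$O(t^{2^{1-n}})$, that the rate is $O(t^{2^{2-n}})$ if both sides are singular,
and that divergence is never faster than $t^{1-2^{n-1}}$. All three exponents
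are optimal, and neither boundedness nor attainment is assumed. Finally, we
identify the limits of the unmodified objective values generated by infeasible
interior-point algorithms.

\medskip\noindent
{\bf keywords}: Semidefinite programs, duality gaps, regularization,
convergence rates, Moreau envelope, infeasible interior-point algorithms
\end{abstract}

\section{Introduction}

When neither a semidefinite program (SDP) nor its dual has a positive definite
feasible point, the two optimal values can differ. The simplest remedy is
regularization: the primal and dual affine spaces are moved slightly in positive
definite directions. Infeasible interior-point algorithms do this implicitly.
It is therefore natural to ask what the regularized optimal value approximates,
and how well.

Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} gave a first answer.
If the dual shift has size $t$ and the primal shift has size $t\beta$, then the
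optimal value has a limit $\tv(\beta)$ as $t\downarrow0$. The function $\tv$ is
monotone and joins the primal optimal value to the dual one. In a sequel
\cite{TLMO2}, they showed that $\tv$ is a continuous bijection onto a finite
nonzero duality gap if both sides have singularity degree one, and that it can
jump at an endpoint otherwise. These results do not say which functions $\tv$
are possible, what problem the limit solves, or how fast it is approached.

In this paper we address these three questions for arbitrary singularity degree.
\begin{enumerate}
\item We give a necessary and sufficient condition for a function to be the
limiting function of some SDP (Theorem~\ref{th:char}). This puts the main
theorem of \cite{TLMO} in its final form as a statement about $\tv$.
\item We attach to the pair a strongly feasible \emph{leading pair} of the same
size, whose optimal value gives the leading term of the regularized value for
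all choices of the shifts at once (Theorem~\ref{th:lead}).
\item We find the exact worst-case exponents of convergence and of divergence
(Theorem~\ref{th:rate}).
\end{enumerate}
The convergence results of \cite{TLMO} for interior-point algorithms concern
modified objective values. We show that the ordinary objective values converge
as well whenever $\tv$ is finite, and we compute their limits
(Theorem~\ref{th:ipm}).

Section~\ref{sec:main} states the results and compares them with earlier work.
Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:proof} contains
the proofs. Section~\ref{sec:ipm} treats interior-point algorithms, and
Section~\ref{sec:ex} shows that the exponents are attained.

\section{Main Results}\label{sec:main}

We fix the notation, state three theorems, and then discuss related work.

\subsection{Setup and Terminology}

Let $\Sym^n$ be the space of real symmetric matrices of order $n$, with inner
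product $U\bullet V=\tr(UV)$ and positive semidefinite cone $\Sym^n_+$. Write
$A(X)=(A_i\bullet X)_{i=1}^m$ and $A^*y=\sum_iy_iA_i$. We study
\[
\bP:\ \min\ C\bullet X\ \text{ s.t. }A(X)=b,\ X\succeq0,\qquad
\bD:\ \max\ b^Ty\ \text{ s.t. }S=C-A^*y\succeq0 .
\]
The optimal value of a problem is denoted by $v(\cdot)\in[-\infty,+\infty]$.
A side is \emph{strongly feasible} if its affine space of matrices ($X$ or $S$)
contains a positive definite matrix. It is \emph{asymptotically feasible} if
that space is nonempty and has distance zero from $\Sym^n_+$. An asymptotically
feasible side is \emph{singular} if it is not strongly feasible, and
\emph{weakly infeasible} if it is infeasible. The pair is \emph{asymptotically
pd-feasible} if both sides are asymptotically feasible. In that case redundant
equations can be deleted, so we assume that the $A_i$ are linearly independent.

For $G,H\in\Sym^n$, consider
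\begin{align*}
\bP[G,H]:&\quad\min\ (C+H)\bullet X\ \text{ s.t. }A(X)=b+A(G),\ X\succeq0,\\
\bD[G,H]:&\quad\max\ (b+A(G))^Ty\ \text{ s.t. }S=C+H-A^*y\succeq0,
\end{align*}
and put $u(G,H)=v(\bP[G,H])$. Given $I_p,I_d\succ0$, we write
$\bP(\varepsilon,\eta)$, $\bD(\varepsilon,\eta)$ and $v(\varepsilon,\eta)$ for
these objects at $(G,H)=(\eta I_p,\varepsilon I_d)$. The \emph{limiting
function} is
\[
\tv(\beta)=\lim_{t\downarrow0}v(t,t\beta)\quad(0\le\beta<\infty),\qquad
\tv(\infty)=\lim_{t\downarrow0}v(0,t).
\]
The function $v_a(\theta)$ of \cite{TLMO} is $\tv(\tan\theta)$. We write $f(0+)$
and $f(\infty-)$ for the limits of a function $f$ at the ends of $(0,\infty)$.
All $O$-estimates refer to $t\downarrow0$, with constants depending on the data.

\subsection{Main Results}

The first theorem lists all limiting functions.

\begin{theorem}\label{th:char}
A function $f:[0,\infty]\to[-\infty,+\infty]$ is the limiting function of an
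asymptotically pd-feasible pair if and only if it is nonincreasing and satisfies
one of the following conditions.
\begin{enumerate}
\item[\rm(I)] On $(0,\infty)$, the function $f$ is finite, semialgebraic and
convex, and $\alpha\mapsto f(1/\alpha)$ is concave.
\item[\rm(II)] For some $\beta_0\in[0,\infty]$, we have $f=+\infty$ on
$[0,\beta_0)$ and $f=-\infty$ on $(\beta_0,\infty]$. The value $f(\beta_0)$ is
arbitrary.
\end{enumerate}
Every such $f$ occurs with $I_p=I_d=I$. In case {\rm(I)}, $f$ has a locally
Lipschitz derivative on $(0,\infty)$, which is either identically zero or
everywhere negative.
\end{theorem}

For example, $\beta^{-a}$ with $a>0$ occurs exactly when $a$ is rational and
$a\le1$, while $\max\{1-\beta,0\}$ never occurs. Case (II) with
$0<\beta_0<\infty$ requires both sides to be weakly infeasible. It shows that
the continuity assertion of \cite[Theorem~2]{TLMO} needs a finiteness
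hypothesis; see \eqref{eq:jump} for an instance of order four.

To state the second theorem, let $\Lambda\in\Sym^n$ have eigenvalues
$\lambda_1,\dots,\lambda_n$ and define
\[
T_t(M)=t^{\Lambda/2}Mt^{\Lambda/2}\qquad(t>0,\ M\in\Sym^n).
\]
In an orthonormal eigenbasis of $\Lambda$, the map $T_t$ multiplies the entry
$(j,l)$ by $t^w$, where $w=(\lambda_j+\lambda_l)/2$. We call $w$ the
\emph{weight} of that entry. Let $\pi_w$ be the orthogonal projection which keeps
the entries of weight $w$, so that $\pi_w=0$ if $w$ is not a weight. Then
$T_t=\sum_wt^w\pi_w$.

\begin{definition}
Let $p\ge0$ and $-(1+p)I\preceq\Lambda\preceq I$. We call $(\Lambda,p)$ a
\emph{scaling} of $(\bP,\bD)$ if, after an invertible linear recombination of
the equations $A(X)=b$, there are $d,z\in\R^m$ for which the following hold with
$C'=C-A^*z$.
\begin{enumerate}
\item[(S1)] $\pi_wA_i=0$ for $w<d_i$, and the matrices
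$\hat A_i=\pi_{d_i}A_i$ are linearly independent.
\item[(S2)] $b_i=0$ whenever $d_i>0$, and $\pi_wC'=0$ for $w<-p$.
\item[(S3)] The \emph{leading problem}
\[
\hP[G,H]:\quad\min\ \hat c+(\hat C+\hat H)\bullet X\ \text{ s.t. }
\hat A(X)=\hat b+\hat A(\hat G),\ X\succeq0
\]
and its dual $\hD[G,H]$ are strongly feasible at $G=H=I$.
\end{enumerate}
Here $\hat C=\pi_{-p}C'$, $\hat G=\pi_1G$ and $\hat H=\pi_{-1-p}H$. We set
$\hat b_i=b_i$ if $d_i=0$ and $\hat b_i=0$ otherwise, and $\hat c=b^Tz$ if $p=0$
and $\hat c=0$ otherwise. Put $V(G,H)=v(\hP[G,H])$. The scaling is \emph{proper}
if $p=0$ or if $V(G,H)\ne0$ for some $G,H\succ0$.
\end{definition}

Thus the leading pair arises from the original one by row operations, a
rotation, and the deletion of entries. It does not depend on $I_p$ or $I_d$.
The matrices $\hat G$ and $\hat H$ are the compressions of $G$ and $H$ to the
orthogonal subspaces
\[
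E_+=\ker(\Lambda-I),\qquad E_-=\ker(\Lambda+(1+p)I).
\]
Let $\Omega$ be the open set of pairs $(G,H)$ such that $G$ is positive definite
on $E_+$ and $H$ is positive definite on $E_-$. It contains all pairs of positive
definite matrices.

\begin{theorem}\label{th:lead}
Every asymptotically pd-feasible pair has a proper scaling. For any proper
scaling $(\Lambda,p)$ and any $I_p,I_d\succ0$, the following hold.
\begin{enumerate}
\item For $(G,H)\in\Omega$, both sides of the leading pair are strongly feasible,
and so are $\bP[tG,tH]$ and $\bD[tG,tH]$ for small $t>0$. Uniformly on compact
subsets of $\Omega$,
\[
\lim_{t\downarrow0}t^p\,u(tG,tH)=V(G,H).
\]
\item If $p=0$, then $\tv(\beta)=V(\beta I_p,I_d)$ for $0<\beta<\infty$, and
\[
\tv(0+)=v(\hP[0,0]),\qquad\tv(\infty-)=v(\hD[0,0]).
\]
\item If $p>0$, then $|v(t,t\beta)|$ has exact order $t^{-p}$ for every
$\beta\in(0,\infty)$, with at most one exception.
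\end{enumerate}
\end{theorem}

So cases (I) and (II) correspond to $p=0$ and $p>0$, whatever $I_p$ and $I_d$
are. In case (I), the function $\tv$ is continuous at $0$ if and only if
$v(\hP[0,0])=v(\bP)$, and at $\infty$ if and only if $v(\hD[0,0])=v(\bD)$.

\begin{theorem}\label{th:rate}
Let $(\Lambda,p)$ be a proper scaling of an asymptotically pd-feasible pair of
order $n$.
\begin{enumerate}
\item If $p=0$, then uniformly on compact subsets of $\Omega$,
\[
u(tG,tH)=V(G,H)+O\big(t^{2^{1-n}}\big).
\]
In particular, $v(t,t\beta)=\tv(\beta)+O(t^{2^{1-n}})$ for $0<\beta<\infty$. If
$\bP$ and $\bD$ are both singular, the exponent can be replaced by $2^{2-n}$.
\item If $v(\bP)$ is finite, then $v(t,0)=v(\bP)+O(t^{2^{1-n}})$. If $v(\bD)$ is
finite, then $v(0,t)=v(\bD)+O(t^{2^{1-n}})$.
\item We always have $p\le2^{n-1}-1$.
\end{enumerate}
The bounds $2^{1-n}$ and $2^{n-1}-1$ are attained for every $n\ge2$. The exponent
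$2^{2-n}$ is attained for every $n\ge3$ by a pair with a finite nonzero duality
gap.
\end{theorem}

\subsection{Related Work}

The closest works are \cite{TLMO} and \cite{TLMO2}. Existence, monotonicity and
convexity of $\tv$ are due to \cite{TLMO}, and concavity in $1/\beta$ is in
\cite[Proposition~3.2]{TLMO2}. The main novelty of Theorem~\ref{th:char} is that
these properties, together with semialgebraicity, are sufficient. Strict
monotonicity was obtained in \cite[Theorem~3.1]{TLMO2} for singularity degree
one. The proof there bounds the regularized value by a quadratically penalized
problem. Our construction also uses a quadratic penalty, namely Moreau's
envelope \cite{Moreau}, and combines it with a theorem of Scheiderer
\cite{Scheiderer}.

The exponent $2^{1-n}$ is familiar from Sturm's error bound \cite{Sturm}, which
concerns bounded approximate solutions of a feasible system. Sremac, Woerdeman
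and Wolkowicz \cite{SWW} estimate eigenvalues along an infeasible central path
when the feasible set is nonempty and bounded. Puiseux expansions of central
paths of strongly feasible pairs are studied in \cite{BM,MST}, and block
rescalings of paths under strict complementarity in \cite{LM}. In our setting the
regularized solutions may diverge, and their values may tend to a number which is
optimal for neither side, so these results do not apply directly.

Two further ingredients are borrowed. Passing to terms of lowest weight is the
idea of a Gr\"obner degeneration \cite{Sturmfels}. The sets in
Lemma~\ref{lem:den} are one-dimensional relatives of Reznick's mediated sets
\cite{Reznick}, and the bound there is a case of the denominator bounds for
Markov chains in \cite{Skomra}. A link between such chains and nonarchimedean
SDP appears in \cite{AGS}.

\section{Preliminaries}\label{sec:prel}

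We need some facts about regularized values, strongly feasible pairs and
semialgebraic sets.

\subsection{The Regularized Optimal Value}

\begin{proposition}[{\cite[Section~2.2, Proposition~2, Theorems~1, 3 and 4]{TLMO}}]
\label{prop:old}
Let the pair be asymptotically pd-feasible. Then $\bP(\varepsilon,\eta)$ is
strongly feasible for $\eta>0$, and $\bD(\varepsilon,\eta)$ is strongly feasible
for $\varepsilon>0$. Their values agree for all nonzero $(\varepsilon,\eta)\ge0$.
For $\varepsilon,\eta>0$, the function $v$ is finite, concave in $\varepsilon$
and convex in $\eta$. The limit $\tv$ exists in $[-\infty,+\infty]$ and is
nonincreasing on $[0,\infty]$, with $\tv(0)=v(\bP)$ and $\tv(\infty)=v(\bD)$.
\end{proposition}

Conversely, suppose that $v(\varepsilon,\eta)$ is finite for all small
$\varepsilon,\eta>0$. Then $\bP$ is asymptotically feasible, so
$\bP(\varepsilon,\eta)$ is strongly feasible. By strong duality
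$\bD(\varepsilon,\eta)$ is feasible, and hence the pair is asymptotically
pd-feasible. We use this criterion for the instances constructed below.

The two sides can be exchanged. Choose $B$ with $A(B)=b$, and let $\bP'$ be the
problem of minimizing $B\bullet S$ over $(C+\operatorname{range}A^*)\cap\Sym^n_+$.
Its dual has the affine space $B+\ker A$. The objective of $\bD[H,G]$ equals
$(B+H)\bullet(C+G-S)$, so
\begin{equation}\label{eq:swap}
v(\bP'[G,H])=(B+H)\bullet(C+G)-v(\bD[H,G]).
\end{equation}

\subsection{Strongly Feasible Pairs}

Call the data $(A,b,C)$ \emph{regular} if the $A_i$ are linearly independent and
both sides are strongly feasible. For regular data, both sides attain a common
optimal value. Moreover, for each $\nu>0$ there is a unique feasible triple
$(X,y,S)$ with $XS=\nu I$, and its duality gap is $n\nu$; see, e.g.,
\cite{Renegar}. The following stability property is standard.

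\begin{lemma}\label{lem:lip}
The regular data form an open set, on which the optimal value is locally
Lipschitz.
\end{lemma}
\begin{proof}
Since $A$ is surjective, positive definite feasible matrices $X^\circ,S^\circ$
can be chosen continuously near regular data. For an optimal triple,
$(X-X^\circ)\bullet(S-S^\circ)=0$ gives
$X\bullet S^\circ+X^\circ\bullet S=X^\circ\bullet S^\circ$. Thus optimal triples
are locally uniformly bounded. Let $L(X,y)=C\bullet X+y^T(b-A(X))$. For two
nearby data sets with values $v_1,v_2$, Lagrangians $L_1,L_2$ and optimal
solutions $(X^1,y^1),(X^2,y^2)$, we have
\[
v_2-v_1\le L_2(X^1,y^2)-L_1(X^1,y^2).
\]
The right side is at most a constant times the distance between the data. Now
exchange the indices.
\end{proof}

We also recall that a feasible problem $\bP$ can be restricted to the smallest
face of $\Sym^n_+$ containing its feasible set. Unless this face is $\{0\}$, the
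result is a strongly feasible SDP of order at most $n$.

\subsection{Semialgebraic Sets and Rational Exponents}

By the Tarski--Seidenberg theorem, sets defined by first-order formulas from
semialgebraic data are semialgebraic. A real semialgebraic function of $t$ has a
convergent Puiseux expansion $\sum_{j\ge j_0}c_jt^{j/q}$ for small $t>0$. See
\cite{BPR} for both facts. We also use the following result.

\medskip\noindent
{\bf Theorem} (Scheiderer \cite[Theorem~6.8]{Scheiderer}).
{\em Every convex semialgebraic subset of $\R^2$ is a linear projection of the
solution set of a linear matrix inequality.}

\medskip
The next lemma will produce the matrix $\Lambda$.

\begin{lemma}\label{lem:power}
Let $X(t)\succ0$ be semialgebraic, and suppose that $X(t)\preceq KX(2t)$ for a
constant $K$ and all small $t>0$. Then there are $\Lambda\in\Sym^n$ and $c>0$
such that $c^{-1}t^\Lambda\preceq X(t)\preceq c\,t^\Lambda$ for small $t>0$.
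\end{lemma}
\begin{proof}
Put $\|x\|_t^2=x^TX(t)x$. The sets $F_\mu=\{x\in\R^n:\|x\|_t^2=O(t^\mu)\}$ form
a chain of subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ such that each
$F_\mu$ is spanned by a part of it. Let $t^{\lambda_j}$ be the exact order of
$\|e_j\|_t^2$, and set $\Lambda=\sum_j\lambda_je_je_j^T$. Then
$F_\mu=\operatorname{span}\{e_j:\lambda_j\ge\mu\}$. The triangle inequality gives
$X(t)\preceq c\,t^\Lambda$.

For the other bound, let $x(t)$ be a column of $X(t)^{-1/2}$, so that
$\|x(t)\|_t=1$. Truncating its Puiseux expansion, write
\[
x(t)=\bar x(t)+r(t),\qquad\bar x(t)=\sum_{j=1}^Jt^{a_j}x_j,
\]
where the $a_j$ are distinct, the $x_j$ are constant vectors, and
$r(t)^Tt^\Lambda r(t)=O(1)$. By the bound already proved, $\|r(t)\|_t$ is
bounded, and hence so is $\|\bar x(t)\|_t$. For $l=0,\dots,J-1$, the hypothesis
gives
\[
\Big\|\sum_j(2^{a_j})^l\,t^{a_j}x_j\Big\|_t=\|\bar x(2^lt)\|_t
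\le K^{l/2}\|\bar x(2^lt)\|_{2^lt}=O(1).
\]
The Vandermonde matrix $((2^{a_j})^l)$ is invertible, so
$\|t^{a_j}x_j\|_t=O(1)$ for every $j$. This means that $x_j\in F_{-2a_j}$, whence
$t^{2a_j}x_j^Tt^\Lambda x_j=O(1)$. Therefore $x(t)^Tt^\Lambda x(t)=O(1)$. Summing
over the columns, we find that $\tr(X(t)^{-1/2}t^\Lambda X(t)^{-1/2})$ is
bounded, as required.
\end{proof}

By a \emph{midpoint} of a set $\Sigma\subset\R$ we mean the average of two
distinct elements of $\Sigma$.

\begin{lemma}\label{lem:den}
Let $\Sigma\subset\R$ be finite with $k$ noninteger elements, each of which is a
midpoint of $\Sigma$. Then $N\Sigma\subset\Z$ for some integer $1\le N\le2^k$.
In particular, $N\le2^{n-2}$ if $|\Sigma|\le n$ and $n\ge2$.
\end{lemma}
\begin{proof}
Assume $k\ge1$. Fix a midpoint representation of each noninteger element. The
vector $\mu$ of these elements satisfies $(2I-R)\mu\in\Z^k$ for a $0$--$1$
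matrix $R$. Consider the random walk which moves from each such element to the
two chosen ones with equal probabilities and stops at integers. Repeated upward
moves reach an integer from any state, so $R/2$ has spectral radius less than
one. Hence the integer
\[
N=\det(2I-R)=2^k\exp\Big(-\sum_{j\ge1}\frac{\tr((R/2)^j)}{j}\Big)
\]
lies in $(0,2^k]$, and Cramer's rule applies. For the last claim, the smallest
and largest elements of $\Sigma$ must be integers.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

We begin with two propositions needed for Theorem~\ref{th:char}. The first
represents each function of type (I) as a Moreau envelope.

\begin{proposition}\label{prop:env}
Let $f:(0,\infty)\to\R$ be nonincreasing and convex, with $f(1/\alpha)$ concave.
Then $f$ is differentiable and
\begin{equation}\label{eq:der}
(\beta/\gamma)^2|f'(\beta)|\le|f'(\gamma)|\le|f'(\beta)|\qquad(0<\beta<\gamma).
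\end{equation}
Furthermore, there is a proper convex function $\varphi:\R\to\R\cup\{+\infty\}$
such that
\[
f(\beta)=\min_s\{\varphi(s)+s^2/\beta\},\qquad
\varphi(0)=f(0+),\qquad\inf\varphi=f(\infty-).
\]
Its epigraph is semialgebraic if $f$ is.
\end{proposition}
\begin{proof}
Convexity gives $f'_-\le f'_+$ for the one-sided derivatives. The function
$g(\alpha)=f(1/\alpha)$ satisfies $g'_\pm(1/\beta)=-\beta^2f'_\mp(\beta)$, so its
concavity gives the reverse inequality. Put $h=\sqrt{-f'}$. By the monotonicity
of $f'$ and $g'$, the function $h(\beta)$ is nonincreasing and $\beta h(\beta)$
is nondecreasing. This is \eqref{eq:der}, and it shows that $h$ is locally
Lipschitz. Define
\[
\ell_\gamma(s)=f(\gamma)+\gamma h(\gamma)^2-2h(\gamma)s,\qquad
\varphi(s)=\sup_{\gamma>0}\ell_\gamma(s).
\]
Then $\varphi$ is convex, its epigraph is semialgebraic if $f$ is, and
\begin{equation}\label{eq:env}
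\varphi(s)+s^2/\beta\ge\ell_\beta(s)+s^2/\beta
=f(\beta)+(s-\beta h(\beta))^2/\beta\ge f(\beta).
\end{equation}
The locally Lipschitz function $\gamma\mapsto\ell_\gamma(s)$ has derivative
$2h'(\gamma)(\gamma h(\gamma)-s)$ almost everywhere. For $s=\beta h(\beta)$, this
is nonnegative when $\gamma<\beta$ and nonpositive when $\gamma>\beta$. Thus
$\varphi(s)=\ell_\beta(s)$ at this point, and equality holds throughout
\eqref{eq:env}.

Taking the infimum over $\beta$ gives $\inf\varphi=f(\infty-)$. Finally,
$\ell_\gamma(0)=f(\gamma)-\gamma f'(\gamma)$ lies between $f(\gamma)$ and
$f(0+)$, so $\varphi(0)=f(0+)$.
\end{proof}

Call a function \emph{realizable} if it is the limiting function of an
asymptotically pd-feasible pair with $I_p=I_d=I$. Problems with several matrix
variables are put in standard form by using block diagonal data.

\begin{proposition}\label{prop:real}
Let $\varphi:\R\to\R\cup\{+\infty\}$ be proper and convex, with semialgebraic
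epigraph. Put $e(\rho)=\inf_s\{\varphi(s)+s^2/\rho\}$ for $\rho\in(0,\infty]$.
Then the following two functions are realizable:
\[
f_1(0)=f_2(0)=\varphi(0),\qquad
f_1(\beta)=e(\beta),\quad f_2(\beta)=\inf\varphi\quad(0<\beta\le\infty).
\]
\end{proposition}
\begin{proof}
Apply Scheiderer's theorem, split the free variables into differences of
nonnegative ones, and restrict to the smallest face. This gives matrices $U,U'$
and an affine space $\mathcal A$ containing some $Y^\circ\succ0$, such that
\[
\operatorname{epi}\varphi=\{(U\bullet Y,\,U'\bullet Y):Y\in\mathcal A,\ Y\succeq0\}.
\]
With $Y\succeq0$ and $Z,W\in\Sym^2_+$, consider
\begin{align*}
\mathbf Q_1:&\ \min\ U'\bullet Y\ \text{ s.t. }Y\in\mathcal A,\
Z_{12}=U\bullet Y,\ Z_{11}=0,\\
\mathbf Q_2:&\ \min\ U'\bullet Y\ \text{ s.t. }Y\in\mathcal A,\
Z_{12}=U\bullet Y,\ Z_{11}=W_{12},\ W_{11}=0,\ W_{22}=1 .
\end{align*}
Both force $U\bullet Y=0$, so both have optimal value $\varphi(0)$.

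Regularize with $\varepsilon\ge0$ and $\eta>0$. The largest possible value of
$Z_{11}$ is $\zeta=\eta$ for $\mathbf Q_1$, and
$\zeta=\eta+\sqrt{\eta(1+\eta)}$ for $\mathbf Q_2$. Thus
$Z_{22}\ge Z_{12}^2/\zeta$, and equality can be attained. Put
$\rho=\zeta/\varepsilon\in(0,\infty]$ and
$F_\rho(Y)=U'\bullet Y+(U\bullet Y)^2/\rho$. After shifting $Y$ by $\eta I$, we
obtain
\[
v(\varepsilon,\eta)=\inf\{F_\rho(Y)+\varepsilon\tr(Y+\eta I):
Y\in\mathcal A,\ Y\succeq-\eta I\}+O(\varepsilon+\eta).
\]
Along the ray with ratio $\beta\in(0,\infty]$, we have $\rho\le\rho^*$ and
$\rho\to\rho^*$, where $\rho^*=\beta$ for $\mathbf Q_1$ and $\rho^*=\infty$ for
$\mathbf Q_2$. Testing with a fixed $Y\succeq0$ in $\mathcal A$ shows that
$\limsup v\le e(\rho^*)$.

Choose $\kappa$ with $\kappa Y^\circ\succeq I$. If $Y\in\mathcal A$,
$Y\succeq-\eta I$ and $\kappa\eta<1$, then
$(1-\kappa\eta)Y+\kappa\eta Y^\circ$ is a positive semidefinite element of
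$\mathcal A$. By convexity of $F_\rho$,
\[
e(\rho^*)\le e(\rho)\le(1-\kappa\eta)F_\rho(Y)+\kappa\eta F_\rho(Y^\circ).
\]
The trace term is nonnegative, so $\liminf v\ge e(\rho^*)$. Since $\varphi$ has
an affine minorant, $e(\rho)$ is finite for $\rho<\infty$. Hence
$v(\varepsilon,\eta)$ is finite for small $\varepsilon,\eta>0$, and both pairs
are asymptotically pd-feasible. The value at $\beta=0$ follows from
Proposition~\ref{prop:old}.
\end{proof}

\noindent{\bf (Proof of Theorem~\ref{th:char})}

\medskip\noindent{\bf (Step 1) Necessity.}
The function $\tv$ is nonincreasing. If it is finite at no more than one point of
$(0,\infty)$, it therefore has the form (II). Suppose that it is finite at
$0<\beta_1<\beta_2<\infty$. For $\beta>\beta_2$, convexity in $\eta$ gives
\[
v(t,t\beta)\ge v(t,t\beta_2)+\frac{\beta-\beta_2}{\beta_2-\beta_1}
\big(v(t,t\beta_2)-v(t,t\beta_1)\big),
\]
so $\tv(\beta)>-\infty$. The concave functions $\alpha\mapsto v(t\alpha,t)$
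converge to $\tv(1/\alpha)$, and in the same way they give $\tv(\beta)<+\infty$
for $0<\beta<\beta_1$. By monotonicity, $\tv$ is finite on $(0,\infty)$.
Convexity and concavity pass to the limit, and the graph of $\tv$ is defined by a
first-order formula. Thus (I) holds. The last assertion of the theorem follows
from \eqref{eq:der}.

\medskip\noindent{\bf (Step 2) Realization of (I).}
Regularized values add under direct sums. So the sum of two realizable functions
is realizable, provided that $\infty-\infty$ does not occur. Real constants are
realizable by Proposition~\ref{prop:real}. By \eqref{eq:swap}, the
\emph{reflection} $-f(1/\beta)$ of a realizable $f$ is then realizable too.

Let $f$ satisfy (I). Propositions~\ref{prop:env} and \ref{prop:real} realize the
function which equals $f$ on $(0,\infty)$ and has end values $f(0+)$ and
$f(\infty-)$. It remains to add the jumps. For $0\le c<\infty$, take
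$\varphi(s)=c\max\{1-s,0\}$. For $c=\infty$, take the function $\iota$ which is
$0$ on $[1,\infty)$ and $+\infty$ elsewhere. Then $f_2$ equals $c$ at $0$ and
vanishes on $(0,\infty]$. Adding one such function and the reflection of another
gives $f$.

\medskip\noindent{\bf (Step 3) Realization of (II).}
We use three problems with variables in $\Sym^2_+$. Their regularized values are
obtained by eliminating $Z_{22}$:
\begin{align*}
\mathbf E_1:&\ \min\ \beta_0Z_{22}\ \text{ s.t. }Z_{11}=0,\ Z_{12}=1,
&v&=\frac{\beta_0+\varepsilon}{\eta}+\varepsilon\eta,\\
\mathbf E_2:&\ \min\ 2Z_{12}\ \text{ s.t. }Z_{11}=1,
&v&=-\frac{1+\eta}{\varepsilon}+\varepsilon(1+\eta),\\
\mathbf E_3:&\ \min\ 2Z_{12}\ \text{ s.t. }Z_{11}=W_{12},\ W_{11}=0,\ W_{22}=1,
&v&=-\frac{\eta+\sqrt{\eta(1+\eta)}}{\varepsilon}+O(\varepsilon).
\end{align*}
For $0<\beta_0<\infty$, the direct sum of $\mathbf E_1$ and $\mathbf E_2$ has
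\begin{equation}\label{eq:jump}
v(t,t\beta)=\frac1t\Big(\frac{\beta_0}{\beta}-1\Big)+\frac1\beta-\beta+o(1).
\end{equation}
This realizes (II) with a finite value at $\beta_0$, which can be adjusted by
adding a constant. Adding $\mathbf E_3$ contributes a negative term of exact
order $t^{-1/2}$. It changes the value at $\beta_0$ to $-\infty$ and leaves the
other values unchanged. The value $+\infty$ is obtained by reflection. In all
these cases the end values are forced by monotonicity.

Now let $\beta_0=0$. The function $f_2$ of Proposition~\ref{prop:real} gives
$f(0)=c\in\R$ for $\varphi(s)=c-s$, and $f(0)=+\infty$ for
$\varphi(s)=\iota(s)-s$. The problem $\mathbf E_2$ gives $f(0)=-\infty$. The case
$\beta_0=\infty$ follows by reflection. \qed

\bigskip\noindent{\bf (Proof of Theorem~\ref{th:lead})}

\medskip\noindent{\bf (Step 1) Item 1 holds for every scaling, proper or not.}
We first show that the leading data are regular on $\Omega$. Note that
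$\hat b_i\neq0$ only if $d_i=0$, and $\hat A_i\bullet\hat G\ne0$ only if $d_i=1$.
Since $\hat A_i\bullet T_sX=s^{d_i}\hat A_i\bullet X$, the map $T_s$ sends
feasible points for the shift $G$ to feasible points for the shift $sG$.
Likewise, $s^{-p}T_{1/s}$ fixes $\hat C$, multiplies $\hat H$ by $s$, and
preserves the span of the $\hat A_i$. It therefore sends dual slacks for $H$ to
dual slacks for $sH$. By (S3), the leading pair is strongly feasible at $(sI,sI)$
for every $s>0$. If $(G,H)\in\Omega$ and $s$ is small, then $\pi_1(G-sI)$ and
$\pi_{-1-p}(H-sI)$ are positive semidefinite. Adding them to the positive
definite solutions at $(sI,sI)$ gives positive definite solutions at $(G,H)$.

In $\bP[tG,tH]$, substitute $X=T_tX'$, multiply the objective by $t^p$, and
divide the $i$th equation by $t^{d_i}$. The result is
\begin{equation}\label{eq:resc}
\min\ c^t+C^t\bullet X'\quad\text{s.t. }A_i^t\bullet X'=b_i^t\ (1\le i\le m),
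\quad X'\succeq0,
\end{equation}
where
\begin{equation}\label{eq:data}
\begin{aligned}
A_i^t&=t^{-d_i}T_tA_i,&b_i^t&=t^{-d_i}b_i+A_i^t\bullet(t\,T_{1/t}G),\\
C^t&=t^pT_tC'+t^{1+p}T_tH,\qquad&c^t&=t^pz^T(b+tA(G)).
\end{aligned}
\end{equation}
Its optimal value is $t^pu(tG,tH)$, and its dual slacks are the matrices
$S'=t^pT_tS$ with $S$ a slack of $\bD[tG,tH]$. All weights lie in $[-1-p,1]$.
Together with (S1) and (S2), this shows that \eqref{eq:data} contains only
nonnegative powers of $t$, and that the constant terms are the data of
$\hP[G,H]$. The coefficients are affine in $(G,H)$, so item~1 follows from
Lemma~\ref{lem:lip}.

\medskip\noindent{\bf (Step 2) Construction of $p$ and $\Lambda$.}
In this step and the next, take $I_p=I_d=I$. Let $p\ge0$ be the least number
such that $v(t,t)$, $v(t/2,t)$ and $v(t,t/2)$ are all $O(t^{-p})$. These
functions are semialgebraic, so $p$ exists and is rational. If $p>0$, one of them
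has exact order $t^{-p}$.

Let $(X(t),y(t),S(t))$ be the feasible triple of $\bP(t,t)$ and $\bD(t,t)$ with
$X(t)S(t)=t^{-p}I$. It is semialgebraic in $t$. Since $X(t)$ is feasible for
$\bP(t/2,t)$ and $y(t)$ is feasible for $\bD(t,t/2)$, we have
\begin{align*}
v(t/2,t)&\le v(t,t)+nt^{-p}-\tfrac t2\tr X(t),\\
v(t,t/2)&\ge v(t,t)-nt^{-p}-\tfrac t2\tr(C+tI-S(t)).
\end{align*}
Consequently,
\begin{equation}\label{eq:tau}
\tau(t):=\tr X(t)+\tr S(t)=O(t^{-1-p}).
\end{equation}
Next we use the orthogonality relation familiar from interior-point analysis.
The matrix $X(2t)-X(t)-tI$ lies in $\ker A$, and $S(2t)-S(t)-tI$ lies in
$\operatorname{range}A^*$. Expanding their inner product gives
\[
X(t)\bullet S(2t)+X(2t)\bullet S(t)
=nt^{-p}+n(2t)^{-p}+t\tau(t)-t\tau(2t)+nt^2=O(t^{-p}).
\]
Both terms on the left are positive, and $S(2t)=(2t)^{-p}X(2t)^{-1}$. Hence
$X(t)\bullet X(2t)^{-1}$ is bounded, which implies $X(t)\preceq KX(2t)$.

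Let $\Lambda$ be given by Lemma~\ref{lem:power}. The matrices
\[
X'(t)=T_{1/t}X(t),\qquad S'(t)=t^pT_tS(t)=X'(t)^{-1}
\]
stay in a compact set of positive definite matrices. Comparing with
\eqref{eq:tau}, we get $-(1+p)I\preceq\Lambda\preceq I$.

\medskip\noindent{\bf (Step 3) $(\Lambda,p)$ is a proper scaling.}
For each weight $\omega$, let $\mathcal L_\omega$ consist of the
$M\in\operatorname{range}A^*$ with $\pi_wM=0$ for all $w<\omega$. Choose elements
of $\mathcal L_\omega$ whose images form a basis of $\pi_\omega\mathcal L_\omega$.
Together these elements form a basis of $\operatorname{range}A^*$. Taking them as
the $A_i$, we obtain (S1). The matrix $(\hat A_i\bullet A_j)$ is block
triangular, and its diagonal blocks are nonsingular Gram matrices. So we can
choose $z$ such that $C'=C-A^*z$ is orthogonal to every $\hat A_i$.

The change of variables \eqref{eq:resc} does not require (S2) or (S3). We apply
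it with $G=H=I$. The matrices $X'(t)$, $A_i^t$ and $t\,T_{1/t}I$ are bounded, so
$t^{-d_i}b_i$ is bounded. Thus $b_i=0$ if $d_i>0$. On the dual side, for some
$y'(t)$,
\[
S'(t)=t^pT_tC'+t^{1+p}T_tI-\sum_jy'_j(t)A_j^t .
\]
Take the inner product with $\hat A_i$. We have
$\hat A_i\bullet T_tC'=t^{d_i}\hat A_i\bullet C'=0$, and the matrix
$(\hat A_i\bullet A_j^t)$ tends to a nonsingular Gram matrix. Since $S'(t)$ and
$t^{1+p}T_tI$ are bounded, so is $y'(t)$. It follows that $t^pT_tC'$ is bounded,
which completes (S2).

The data \eqref{eq:data} now converge to the leading data. Any accumulation point
of $(X'(t),y'(t),S'(t))$ proves (S3). Properness follows from Step~1 and the
choice of $p$.

\medskip\noindent{\bf (Step 4) Item 2.}
Let $p=0$, and write $\hat G=\pi_1I_p$ and $\hat H=\pi_{-1}I_d$. By item~1,
\[
\tv(\beta)=V(\beta I_p,I_d)=V(I_p,I_d/\beta).
\]
If $X$ is feasible for $\hP[0,0]$, then $T_sX+\beta\hat G$ is feasible for
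$\hP[\beta I_p,I_d]$, with value $\hat c+\hat C\bullet X+s^{-1}\hat H\bullet X$.
Letting $s\to\infty$ gives $\tv(0+)\le v(\hP[0,0])$.

For the reverse inequality, assume $\tv(0+)<\infty$ and let $X_\beta$ be optimal
for $\hP[\beta I_p,I_d]$. Fix a dual feasible point $(y^\circ,S^\circ)$ with
$S^\circ\succ0$; the dual feasible set does not depend on $\beta$. Then
\[
S^\circ\bullet X_\beta=\tv(\beta)-\hat c-(\hat b+\beta\hat A(\hat G))^Ty^\circ
\]
is bounded as $\beta\downarrow0$. An accumulation point $X$ of $X_\beta$ is
feasible for $\hP[0,0]$. Since $\hat H\succeq0$, it satisfies
$\hat c+\hat C\bullet X\le\tv(0+)$.

The objective of $\hD[I_p,I_d/\beta]$ equals $\hat c+\hat b^Ty-\hat G\bullet S$.
If $(y,S)$ is feasible for $\hD[0,0]$, then $(s^{d_i}y_i)_i$ is feasible for
$\hD[I_p,I_d/\beta]$, with slack $T_sS+\hat H/\beta$ and value
$\hat c+\hat b^Ty-s\hat G\bullet S$. Letting $s\downarrow0$ gives
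$\tv(\infty-)\ge v(\hD[0,0])$. If $\tv(\infty-)>-\infty$, a fixed positive
definite primal solution bounds the dual optimal solutions as $\beta\to\infty$.
An accumulation point gives the reverse inequality, as before.

\medskip\noindent{\bf (Step 5) Item 3.}
On positive definite pairs, item~1 gives $V(sG,sH)=s^{-p}V(G,H)$. The function
$V$ is concave and nondecreasing in $H$, and convex in $G$. It is nonincreasing
in $G$, because adding a matrix of weight $1$ to $X$ does not change the leading
objective.

Suppose that $V(\beta I_p,I_d)$ vanishes at $\beta_1<\beta_2$. Being convex and
nonincreasing, it vanishes for all $\beta\ge\beta_1$. The concave nondecreasing
function $V(I_p,\alpha I_d)=\alpha^{-p}V(I_p/\alpha,I_d)$ similarly vanishes for
all $\alpha\ge1/\beta_2$. Hence $V(\beta I_p,\alpha I_d)=0$ for all
$\alpha,\beta>0$. Any $G,H\succ0$ lie between positive multiples of $I_p$ and of
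$I_d$, respectively, so $V(G,H)=0$. This contradicts properness, and item~3 now
follows from item~1. \qed

\bigskip\noindent{\bf (Proof of Theorem~\ref{th:rate})}

\medskip
Sharpness is shown in Section~\ref{sec:ex}. Let $\Sigma$ be the set of
eigenvalues of $\Lambda$.

\medskip\noindent{\bf (Step 1) Every $\mu\in\Sigma\setminus\{1,0,-p,-1-p\}$ is a
midpoint of $\Sigma$.}
Take $X,S\succ0$ as in (S3). As $\mu\ne-p,-1-p$, the matrix $\pi_\mu S$ is a
combination of the $\hat A_i$ with $d_i=\mu$. As $\mu\ne0,1$, these satisfy
$\hat A_i\bullet X=0$. Hence $\pi_\mu S\bullet\pi_\mu X=0$. If $\mu$ were not a
midpoint, then $\pi_\mu X$ and $\pi_\mu S$ would be the compressions of $X$ and
$S$ to the eigenspace of $\mu$. Their inner product would be positive, a
contradiction.

\medskip\noindent{\bf (Step 2) Item 1.}
Let $p=0$, and suppose that $q$ is a positive integer with $qw\in\Z$ for all
weights $w$. The data \eqref{eq:data} are then polynomials in $t^{1/q}$. By
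Lemma~\ref{lem:lip}, the error is $O(t^{1/q})$, uniformly on compact subsets of
$\Omega$. It remains to bound $q$.

By Step~1, Lemma~\ref{lem:den} applies to $\Sigma$. For $n\ge2$, we can take
$q=2N\le2^{n-1}$. For $n=1$, the only weight is an integer, and $q=1$.

Now let both sides be singular. If $1\notin\Sigma$, then $(0,I)\in\Omega$, and
Theorem~\ref{th:lead} would make $\bP[0,tI]$, and hence $\bP$, strongly feasible.
So $1\in\Sigma$, and in the same way $-1\in\Sigma$. If $0\in\Sigma$, there are at
most $n-3$ noninteger eigenvalues, and $q=2N\le2^{n-2}$. If $0\notin\Sigma$,
Lemma~\ref{lem:den} applies to $\Sigma'=\{(\mu+1)/2:\mu\in\Sigma\}$. Every weight
has the form $\sigma+\sigma'-1$ with $\sigma,\sigma'\in\Sigma'$, so we can take
$q=N\le2^{n-2}$.

\medskip\noindent{\bf (Step 3) Item 2.}
By \eqref{eq:swap}, it suffices to treat $v(t,0)$. Restricting $\bP$ to its
smallest face, and compressing $I_d$ accordingly, does not change $v(t,0)$. The
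face $\{0\}$ is a trivial case, so we may assume that $\bP$ has a feasible point
$X^\circ$ with $\kappa X^\circ\succeq I_p$ for some $\kappa>0$. Then $\bD$ is
feasible and $v(\bD)=v(\bP)$, so $\tv$ is a finite constant.
Theorem~\ref{th:lead} gives $p=0$ for this pair, and Step~2 gives
$v(t,t)=v(\bP)+O(t^{2^{1-n}})$.

If $X$ is optimal for $\bP(t,t)$ and $\kappa t<1$, then
$(1-\kappa t)(X-tI_p)+\kappa tX^\circ$ is feasible for $\bP$. Therefore
$v(\bP)\le v(t,0)\le v(t,t)+O(t)$.

\medskip\noindent{\bf (Step 4) Item 3.}
By properness and \eqref{eq:swap}, it suffices to bound $u(tG,tH)$ from above by
$O(t^{1-2^{n-1}})$ for all asymptotically pd-feasible pairs and all $G,H\succ0$.
Since $C+tH\preceq K(I+tH)$ for a constant $K\ge1$, we may assume $C=I$. We use
the scaling constructed in the proof of Theorem~\ref{th:lead} and show that
$p\le2^{n-1}-1$. Assume $p>0$. We have $\tr X(t)\le v(t,t)+nt^{-p}=O(t^{-p})$, so
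$\Sigma\subset[-p,1]$.

We claim that $0$ is a midpoint of $\Sigma$. Otherwise, take $X$ as in (S3).
The matrix $\pi_0X$ is zero or a diagonal block of $X$, so it is positive
semidefinite, and $\hat A(\pi_0X)=\hat b$. For all $G,H\succ0$, the matrix
$\pi_0X+\hat G$ is then feasible for $\hP[G,H]$ with value zero. But $V(G,H)\ge0$
because $C=I$. Thus $V(G,H)=0$, contrary to properness.

By this claim and Step~1, Lemma~\ref{lem:den} applies to
$\{(1-\mu)/(1+p):\mu\in\Sigma\}$, and $1/(1+p)$ is a midpoint of this set. Hence
$2N/(1+p)$ is a positive integer, and $1+p\le2N\le2^{n-1}$. \qed

\section{Application to Infeasible Interior-point Algorithms}\label{sec:ipm}

Fix $\beta\in(0,\infty)$. We consider any sequence such that $X^k$ is feasible
for $\bP(t_k,t_k\beta)$, $(y^k,S^k)$ is feasible for $\bD(t_k,t_k\beta)$, and
\begin{equation}\label{eq:seq}
t_k>0,\qquad t_k\to0,\qquad X^k\bullet S^k\to0 .
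\end{equation}
By \cite[Theorems~5 and 6]{TLMO}, the algorithms of Zhang \cite{Zhang} and of
Potra and Sheng \cite{PS} generate such sequences on asymptotically pd-feasible
pairs, unless they reach exact feasibility after finitely many steps. The
starting points specified there determine $I_p$, $I_d$ and $\beta$. The
\emph{modified objective values} are
\[
P_k=(C+t_kI_d)\bullet X^k,\qquad D_k=(b+t_k\beta A(I_p))^Ty^k .
\]

\begin{theorem}\label{th:ipm}
Suppose that $\tv$ is finite on $(0,\infty)$, as it is when $\bP$ and $\bD$ are
feasible. For a sequence as in \eqref{eq:seq}, the following hold.
\begin{enumerate}
\item Both $P_k$ and $D_k$ differ from $\tv(\beta)$ by at most
$X^k\bullet S^k+O(t_k^{2^{1-n}})$.
\item The unmodified objective values converge:
\[
C\bullet X^k\to\tv(\beta)+\beta\tv'(\beta),\qquad
b^Ty^k\to\tv(\beta)-\beta\tv'(\beta).
\]
\item We have
$v(\bD)\le\lim C\bullet X^k\le\tv(\beta)\le\lim b^Ty^k\le v(\bP)$. The two inner
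inequalities are strict unless $\tv$ is constant on $(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $D_k\le v(t_k,t_k\beta)\le P_k$ and $P_k-D_k=X^k\bullet S^k$, so item~1
follows from Theorem~\ref{th:rate}.

Put $a_k=t_kI_d\bullet X^k$ and $e_k=t_kA(I_p)^Ty^k$. For $\alpha,\gamma>0$,
feasibility of $X^k$ and $y^k$ gives
\[
v(t_k\alpha,t_k\beta)\le P_k+(\alpha-1)a_k,\qquad
v(t_k,t_k\gamma)\ge D_k+(\gamma-\beta)e_k .
\]
By the first inequality, the quotient $(\tv(\beta/\alpha)-\tv(\beta))/(\alpha-1)$
is at most $\liminf a_k$ for $\alpha>1$, and at least $\limsup a_k$ for
$\alpha<1$. Since $\tv$ is differentiable, letting $\alpha\to1$ gives
$a_k\to-\beta\tv'(\beta)$. The second inequality gives $e_k\to\tv'(\beta)$ in the
same way. Now $C\bullet X^k=P_k-a_k$ and $b^Ty^k=D_k-\beta e_k$, which proves
item~2.

The number $\tv(\beta)-\beta\tv'(\beta)$ is the value at $0$ of a tangent line to
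the convex function $\tv$. It is thus at most $\tv(0+)\le v(\bP)$. Likewise,
$\tv(\beta)+\beta\tv'(\beta)$ is the value at $0$ of a tangent line to the concave
function $\tv(1/\alpha)$, so it is at least $\tv(\infty-)\ge v(\bD)$. The
remaining claims follow from the sign of $\tv'$ given by Theorem~\ref{th:char}.
\end{proof}

Thus the two ordinary objective values end up in the order opposite to weak
duality. Their limiting difference $2\beta|\tv'(\beta)|$ is a lower bound on the
duality gap, obtained from a single run.

\section{Examples}\label{sec:ex}

The following three examples, all with $I_p=I_d=I$, complete the proof of
Theorem~\ref{th:rate}.

\medskip\noindent{\bf Example 1}

We combine Ramana's instance \cite{Ramana} with Sturm's chain \cite{Sturm}. For
$n\ge3$, let $\bP$ be
\begin{align*}
\min\ X_{11}-X_{12}\quad\text{s.t. }&X_{11}+2X_{n-1,n}=1,\quad X_{n-1,n-1}=0,\\
&X_{jj}=X_{1,j+1}\ (2\le j\le n-2),\quad X\succeq0 .
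\end{align*}
Feasibility forces the rows $n-1,\dots,2$ to vanish in turn, so $v(\bP)=1$. Every
dual slack has $S_{nn}=0$, which forces $y_1=0$. A feasible slack is obtained by
choosing $S_{22},\dots,S_{n-1,n-1}$ successively large enough. Thus $v(\bD)=0$.

Take $p=0$, $z=0$ and the diagonal matrix $\Lambda$ with
\[
\lambda_1=0,\qquad\lambda_j=2^{j+1-n}\ (2\le j\le n-1),\qquad\lambda_n=-1 .
\]
Each equation involves a single weight, and (S1) and (S2) hold. The leading
problem has objective $X_{11}+H_{nn}X_{nn}$, and its second equation becomes
$X_{n-1,n-1}=G_{n-1,n-1}$. To verify (S3), choose the dual slack as above. On the
primal side, take $X_{11}=X_{n-1,n-1}=X_{nn}=1$ and
$X_{jj}=X_{1,j+1}=X_{j+1,j+1}^{1/2}/n$ for $j=n-2,\dots,2$, with the other
off-diagonal entries zero. Writing $s=X_{n-1,n}$, we obtain from
Theorem~\ref{th:lead} that
\[
\tv(\beta)=\min_{s\le1/2}\{1-2s+s^2/\beta\}=
\begin{cases}1-\beta,&\beta\le1/2,\\ 1/(4\beta),&\beta\ge1/2.\end{cases}
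\]
This is the function found for Ramana's instance in \cite[Example~1]{TLMO}.

Let $0<\beta<1/2$ and $\eta=t\beta$. The matrix $xx^T$ is feasible for
$\bP(t,\eta)$ if
\[
x_1=\sqrt{1+\eta-2\beta},\quad x_{n-1}=\sqrt\eta,\quad x_n=\beta/\sqrt\eta,\quad
x_j=\sqrt{x_1x_{j+1}+\eta}\ \ (2\le j\le n-2).
\]
Its objective value is $1-\beta-x_1x_2+O(t)$, and $x_2\ge c\,t^{2^{2-n}}$ for
some $c>0$. So the exponent $2^{2-n}$ is attained.

At $\beta=1/2$, Theorem~\ref{th:ipm} gives $C\bullet X^k\to0=v(\bD)$ and
$b^Ty^k\to1=v(\bP)$. Each objective converges to the optimal value of the other
side.

\medskip\noindent{\bf Example 2}

For $n\ge2$, consider Sturm's system \cite{Sturm} with a linear objective:
\[
\min\ -X_{12}\quad\text{s.t. }X_{11}=1,\ X_{nn}=0,\
X_{jj}=X_{1,j+1}\ (2\le j\le n-1),\ X\succeq0 .
\]
The feasible set is a single point. Hence $\bD$ is strongly feasible and
$\tv\equiv0$. Put $x_1=\sqrt{1+\eta}$, $x_n=\sqrt\eta$ and
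$x_j=\sqrt{x_1x_{j+1}+\eta}$ for $2\le j\le n-1$. The matrix $xx^T$ shows that
\[
v(\varepsilon,\eta)\le-\eta^{2^{1-n}}+O(\varepsilon).
\]
So the exponent $2^{1-n}$ is attained for every $\beta\in(0,\infty]$. The
exchange \eqref{eq:swap} gives an instance for $\beta=0$.

\medskip\noindent{\bf Example 3}

The last example uses Khachiyan's device of repeated squaring; see \cite{PT}.
For $n\ge2$, consider
\[
\min\ X_{nn}\quad\text{s.t. }X_{11}=0,\ X_{12}=1,\
X_{jj}=X_{1,j+1}\ (2\le j\le n-1),\ X\succeq0 .
\]
The point $y=0$ is dual feasible. The matrix $xx^T$ with $x_1=\sqrt\eta$,
$x_2=1/x_1$ and $x_{j+1}=(x_j^2-\eta)/x_1$ is feasible for
$\bP(\varepsilon,\eta)$. So the pair is asymptotically pd-feasible. Every
feasible point of $\bP(\varepsilon,\eta)$ satisfies
\[
X_{22}\ge1/\eta,\qquad X_{j+1,j+1}\ge(X_{jj}-\eta)^2/\eta\quad(2\le j\le n-1).
\]
By induction, $v(t,t)\ge c\,t^{1-2^{n-1}}$ for some $c>0$ and all small $t$.
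Hence $p=2^{n-1}-1$.

\section{Concluding Discussion}

We have characterized the limiting functions of regularized SDPs, identified the
leading term of the regularized value with the value of a strongly feasible SDP,
and found the worst-case exponents. Two questions are left open. First, when
$p>0$ there may be one interior direction with a finite limit, as in
\eqref{eq:jump}. Divergent terms cancel there, and we give no exponent for the
convergence in that direction. Second, we obtain $\Lambda$ from the asymptotics
of a path. It would be useful to compute it by solving a short sequence of
strongly feasible SDPs, in the manner of facial reduction.

\end{document}
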